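# The discrete random energy model and the K-SAT problem with long clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derrida and Mottishaw found that the overlaps of the random energy model oscillate with the system size when the energies are integers, and asked whether this can happen in K-SAT. We prove that it does when the clause length $K$ grows with the number $N$ of variables. We take a Poisson number of clauses with mean $\alpha 2^KN$, with $\alpha>\log 2$ fixed, and a fixed temperature in the frozen phase. There is an explicit critical length $K_c$ of order $\log N$. If $K-K_c\to+\infty$, the free energy and the overlaps are those of the discrete random energy model up to $o(1)$. If $K-K_c$ is bounded, they obey new formulas in which the oscillations are damped. If $K-K_c\to-\infty$ within a range of order $\log\log N$, Parisi's formula is restored. For $K\le(1-\delta)K_c$, fixed $K$ included, no single configuration carries a finite weight.

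## 1. Introduction

When replica symmetry is broken in one step [1], a few valleys share the Gibbs measure. The probability $Y_k$ that $k$ copies of the system fall in the same valley then has the disorder average

$$\langle Y_k\rangle=\frac{\Gamma(k-\mu)}{\Gamma(k)\,\Gamma(1-\mu)} .\tag{1}$$

In the random energy model (REM) [2], $\mu=\beta_c/\beta$.

Derrida and Mottishaw [3] (see also [4]) showed that (1) fails for the discrete REM (DREM), whose energies are independent integers. Its overlaps, and the $O(1)$ term of its free energy, oscillate with the system size. Their calculation uses the independence of the energies, and they name K-SAT as a correlated model in which one would like to know whether the effect survives.

For K-SAT with $K-\log_2N\to\infty$, Frieze and Wormald [5] located the satisfiability threshold, and Coja-Oghlan and Frieze [6] found the limiting probability of satisfiability. Above the threshold, Achlioptas, Naor and Peres [7] estimated the extensive part of the ground state energy for large $K$. Oscillations can only be seen if this energy is known to $O(1)$. Poisson statistics have been proved in other correlated settings, such as randomly thinned spin systems [8, 9] and the symmetric perceptron at its threshold [10]. We know of no such result for unsatisfiable K-SAT.

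The model is as follows. A configuration is $\sigma\in\{\pm1\}^N$. A literal $(i,s)$ is true if $\sigma_i=s$. A clause consists of $K$ independent uniform literals and is violated if none of them is true. The number of clauses is Poisson with mean $\alpha2^KN$, and $E(\sigma)$ is the number of violated clauses. We put $Z=Z(\beta)=\sum_\sigma e^{-\beta E(\sigma)}$. We let $Y_k$, $k\ge 2$, be the Gibbs probability that $k$ independent copies have all their mutual overlaps $N^{-1}\sum_i\sigma_i\sigma_i'$ larger than $1/2$.

Throughout, $\alpha>\log2$ is fixed, and $\beta_c>0$ and $\epsilon_c$ are defined by

$$\epsilon_c=\alpha e^{-\beta_c},\qquad \alpha-\epsilon_c-\beta_c\epsilon_c=\log 2 .\tag{2}$$

We fix $\beta>\beta_c$ and write

$$m=N\epsilon_c+\frac{\log(2\pi N\epsilon_c)}{2\beta_c},\qquad \mu_q=\frac{\beta_c+2i\pi q}{\beta},\qquad \mu=\mu_0 .$$

The feature that the DREM lacks is that some spins are cheap to flip. Let $\xi_1,\xi_2$ be independent Poisson variables with means $\alpha K$ and $\epsilon_cK$, and put

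$$n_j=N\,\mathrm{Pro}(\xi_1-\xi_2=j),\qquad \lambda=n_0 .$$

As we shall see, $n_j$ approximates the mean number of spins whose flip costs $j$ in a configuration of low energy. The parameter $\lambda$ is of order $Ne^{-\kappa K}/\sqrt K$, so it is of order one when $K=K_c+O(1)$, where

$$\kappa=(\sqrt\alpha-\sqrt{\epsilon_c})^2,\qquad K_c=\frac{\log N-\frac12\log\log N}{\kappa}.$$

**Theorem 1.** *Let $K=K(N)$ be such that $\lambda=o(\log N)$, that is, $\kappa(K-K_c)+\log\log N\to+\infty$. Then*

$$\langle\log Z\rangle=\int_0^\infty\frac{e^{-t}-e^{\phi(t)}}{t}\,dt+o(1),\tag{3}$$

$$\langle Y_k\rangle=\frac{(-1)^k}{\Gamma(k)}\int_0^\infty t^{k-1}\phi^{(k)}(t)\,e^{\phi(t)}\,dt+o(1),\tag{4}$$

*where*

$$\phi(t)=\frac{e^{-\beta_cm}}{\beta}\sum_{q\in\mathbb Z}e^{\Theta_q}\,\Gamma(-\mu_q)\,t^{\mu_q},\tag{5}$$

$$\Theta_q=n_0\,(2^{\mu_q-1}-1)+\sum_{j\ge1}n_j\Big[(1+e^{-\beta j})^{\mu_q}-1-e^{-\beta_cj}\Big].\tag{6}$$

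With all $\Theta_q=0$ these are the formulas of [3] for a DREM with Poisson energies. The factors $e^{\Theta_q}$ decide whether the oscillations survive.

**Theorem 2.**

*(a) If $K-K_c\to+\infty$, then (3) and (4) hold with all $\Theta_q=0$, and also with $Y_k$ replaced by $Z(k\beta)/Z(\beta)^k$. The sequence $\langle Y_2\rangle$ has no limit.*

*(b) Suppose that $K-K_c$ is bounded below. Regard the integral in (4), for $k=2$, as a function of $m$. It has period 1, its amplitude is bounded away from 0, and its mean stays below the Parisi value $1-\mu$ by a positive margin.*

*(c) If $K-K_c\to-\infty$ and $\lambda=o(\log N)$, then $\langle Y_k\rangle$ converges to (1), and*

$$\langle\log Z\rangle=-\beta m+\frac1\mu\Big(\Theta_0+\log\frac{\Gamma(1-\mu)}{\beta_c}\Big)+\Big(1-\frac1\mu\Big)\Gamma'(1)+o(1).$$

*(d) If $K\le(1-\delta)\kappa^{-1}\log N$ for a fixed $\delta>0$, then $\langle Z(k\beta)/Z(\beta)^k\rangle\to0$ for every $k\ge2$.*

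The ratio $Z(k\beta)/Z(\beta)^k$ is the quantity computed in [3]. By (a) and (d), the constant $1/\kappa$ is the exact threshold in $K/\log N$ for the formula of [3] to hold in K-SAT.

Section 2 determines the low energy levels. Theorems 1 and 2 are proved in sections 3 and 4, and section 5 rewrites the result in terms of block sizes. Below, $c$ and $C$ are positive constants depending only on $\alpha$ and $\beta$, and $N$ is large.

## 2. How to calculate the bottom of the spectrum

We compare K-SAT with the following *decorated DREM*. Put $\zeta=\frac12n_0+\sum_{j<0}n_j$.

- For each integer $\nu$, the number of valleys with bottom energy $\nu$ is Poisson with mean $e^{\beta_c(\nu-m)-\zeta}$.
- Each valley carries $k_j$ two-level systems of gap $j$. Here $k_j$ is Poisson, with mean $n_0/2$ for $j=0$ and $n_j$ for $j\ge1$.

All these variables are independent. A state consists of a valley and a finite set of its two-level systems. Its energy is $\nu$ plus the sum of the chosen gaps. Toy models with such internal degrees of freedom are familiar, for instance the random subcubes of [11].

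**Theorem 3.** *Let $h=h(N)$ satisfy $\lambda+\log\log N=o(h)$ and $h=o(\log N)$. Call a configuration or a state **low** if its energy is at most $m+h$. K-SAT and the decorated DREM can be coupled so that, with probability at least $1-Ce^{-\beta_ch}$, there is an energy-preserving bijection between low configurations and low states. Under this bijection, two configurations in the same valley differ in at most $\log^3N$ spins. Two configurations in different valleys have an overlap of modulus at most $1/4$.*

In particular the ground state energy satisfies, uniformly in the integer $\nu$,

$$\mathrm{Pro}\big(\min_\sigma E(\sigma)>\nu\big)=\exp\Big(-\frac{e^{\beta_c(\nu-m)-\zeta}}{1-e^{-\beta_c}}\Big)+o(1).$$

The clauses form a Poisson process $\Pi$, whose intensity measure we call $\varpi$. We write $\sigma^S$ for $\sigma$ with the spins of $S$ flipped, $\Delta_i=E(\sigma^{\{i\}})-E(\sigma)$, and

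$$\omega=Ne^{-\kappa K},\qquad s=\beta_c/2 .$$

We shall use repeatedly that $\alpha(e^{-s}-1)+\epsilon_c(e^{s}-1)=-\kappa$.

### 2.1. One configuration

The energy $E(\sigma)$ is Poisson with mean $\alpha N$. Let $\mathrm{Pro}_\sigma$ be the law in which the intensity of the clauses violated by $\sigma$ is multiplied by $e^{-\beta_c}$. By (2), for any event $B$,

$$2^N\,\mathrm{Pro}(E(\sigma)=\nu,\,B)=e^{\beta_c(\nu-N\epsilon_c)}\,\mathrm{Pro}_\sigma(E(\sigma)=\nu,\,B).\tag{7}$$

Under $\mathrm{Pro}_\sigma$ the energy is Poisson with mean $N\epsilon_c$. By Stirling's formula, the mean number $r_\nu$ of configurations of energy $\nu$ satisfies

$$r_\nu\le Ce^{\beta_c(\nu-m)}\ \text{ for all }\nu,\qquad r_\nu=e^{\beta_c(\nu-m)}\big(1+O(N^{-1/2})\big)\ \text{ for }|\nu-m|\le\log N.\tag{8}$$

Let $\xi,\xi'$ be independent Poisson variables with mean $K\sqrt{\alpha\epsilon_c}$. Writing out the Poisson weights gives

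$$\mathrm{Pro}(\xi_1=l+j,\ \xi_2=l)=e^{-\kappa K+sj}\,\mathrm{Pro}(\xi=l+j,\ \xi'=l).\tag{9}$$

Thus $n_j=\omega e^{sj}\,\mathrm{Pro}(\xi-\xi'=j)$. Symmetry, the Cauchy–Schwarz inequality and the local limit theorem give

$$n_{-j}=e^{-\beta_cj}n_j,\qquad n_j\le\lambda e^{sj},\qquad \lim_{K\to\infty}\frac{n_j}\lambda=e^{sj},\qquad \frac{c\,\omega}{\sqrt K}\le\lambda\le\frac{C\omega}{\sqrt K}.\tag{10}$$

Hence $\zeta\le C\lambda$. Also $\lambda=o(\log N)$ implies $\omega\le(\log N)^{3/2}$, and so $K\ge(1-o(1))\kappa^{-1}\log N$.

### 2.2. Two configurations

By (2), $\log2-\kappa=2\epsilon_c(e^s-1-s)>0$. We can therefore fix $0<\eta<1/8$ with $\frac12+2\eta<e^{-\kappa}$. Two configurations at Hamming distance $d$ are called **far** if $|d/N-\frac12|\le\eta$.

**Lemma 1.** *Let $f(E)=\min(1,e^{-\beta(E-N\epsilon_c-H)})$. There is a constant $K_0$ such that, for $K\ge K_0$ and all $H,L\ge0$,*

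$$\sum_{\substack{\sigma,\sigma'\ \text{not far}\\ d\ge L}}\big\langle f(E(\sigma))f(E(\sigma'))\big\rangle\le e^{\beta_cH}\Big[\sum_{d\ge L}\frac{(2\omega)^d}{d!}+Ne^{-\kappa\sqrt N/4}\Big]+2e^{2\beta_cH-\eta^2N}.$$

*Proof.* The clauses violated by both configurations have intensity $\alpha N\rho$, where $\rho=(1-d/N)^K$. So

$$\big\langle e^{-\theta(E(\sigma)+E(\sigma'))}\big\rangle=\exp\Big(\alpha N\big[2(1-\rho)(e^{-\theta}-1)+\rho(e^{-2\theta}-1)\big]\Big).$$

We have $f(E)\le e^{-\theta(E-N\epsilon_c-H)}$ for $0\le\theta\le\beta$. The choices $\theta=s$ and $\theta=\beta_c$ give

$$2^N\langle ff\rangle\le e^{\beta_cH-\kappa N(1-\rho)},\qquad 4^N\langle ff\rangle\le e^{2\beta_cH+\alpha N\rho}.$$

Choose $0<\eta_0<1/2$ with $-\eta_0\log\eta_0-(1-\eta_0)\log(1-\eta_0)\le\kappa/4$. For $d\le\eta_0N$ we use the first bound, so we must estimate $u_d=\binom Nd e^{-\kappa N(1-\rho)}$.

If $d\le N/K^2$, then $N(1-\rho)\ge dK-d/2$, and so $u_d\le(2\omega)^d/d!$.

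If $N/K^2<d\le\eta_0N$, then $N(1-\rho)\ge\frac12\min(dK,N)$. For $K\ge K_0$ we also have

$$\log\tbinom Nd\le\min\big(d\log(eK^2),\ \kappa N/4\big)\le\tfrac\kappa4\min(dK,N).$$

Since $dK\ge\max(K,N/K)\ge\sqrt N$, this gives $u_d\le e^{-\kappa\sqrt N/4}$.

For $d>\eta_0N$ we use the second bound. There $\alpha\rho\le\eta^2$ for $K\ge K_0$, and the fraction of pairs that are not far is at most $2e^{-2\eta^2N}$. ∎

### 2.3. The shape of a valley

From here to the last paragraph of section 2.5 we assume the hypotheses of Theorem 3 and $K\le2\kappa^{-1}\log N$. Put $L=\lfloor\log^3N\rfloor$.

Fix $\sigma$ and a set $T$ of variables. A clause is *$T$-relevant* if all its true literals are on variables of $T$. Only such clauses can be violated by some $\sigma^{T'}$ with $T'\subset T$. Join two variables of $T$ when they occur together in a $T$-relevant clause of $\Pi$. Call $T$ *connected* if the resulting graph is connected.

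Let $\ell$ be the number of literals that a $T$-relevant clause has on $T$. Give the clause the score $+1$ if $\ell=1$ and this literal is true, and the score $-\ell$ otherwise. Let $\Delta^-(T)$ be the total score. Checking each clause shows that

$$E(\sigma^T)-E(\sigma)\ge\Delta^-(T),\qquad \sum_{i\in T}\Delta_i\ge\Delta^-(T).\tag{11}$$

Call $\sigma$ **regular** if both of the following hold.

1. Every low configuration is either far from $\sigma$ or within distance $L$ of it.
2. Every connected $T$ with $2\le|T|\le L+1$ has $\Delta^-(T)>2h$.

**Lemma 2.** *The mean number of low configurations that are not regular is at most $N^{-1/2+o(1)}$.*

*Proof.* For condition 1, apply Lemma 1 to distances larger than $L$, with $H=m+h-N\epsilon_c$. Then $e^{\beta_cH}=N^{1/2+o(1)}$, and the bound is smaller than any power of $N$.

For condition 2, let $|T|=t$ and $u=N/(2tK^2)\ge1$. If $T$ is connected, the sum $\Sigma$ of $\ell-1$ over the $T$-relevant clauses with $\ell\ge2$ is at least $t-1$. We compute the logarithm of the mean of $e^{-s\Delta^-(T)}u^{\Sigma}$ under $\mathrm{Pro}_\sigma$ by the exponential formula for Poisson processes.

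The clauses with $\ell=1$ contribute $-\kappa Kt(1-t/N)^{K-1}\le-\kappa Kt+Ct$. Those with a given $\ell\ge2$ have intensity at most $\alpha N(2tK/N)^\ell/\ell!$. Together they contribute at most

$$\sum_{\ell\ge2}\frac{\alpha N}{\ell!}\Big(\frac{2tK}N\Big)^\ell e^{s\ell}u^{\ell-1}\le Ct .$$

By Markov's inequality,

$$\mathrm{Pro}_\sigma\big(T\text{ connected},\ \Delta^-(T)\le2h\big)\le e^{\beta_ch}\,u^{1-t}\,e^{-\kappa Kt+Ct}.$$

There are at most $(eN/t)^t$ sets of size $t$. So condition 2 fails with $\mathrm{Pro}_\sigma$-probability at most

$$Ne^{\beta_ch}\sum_{t\ge2}(CK^2\omega/N)^t\le N^{-1+o(1)}.$$

By (7), passing to the mean number of low configurations costs a factor $N^{1/2+o(1)}$. ∎

Call $\sigma$ a **bottom** if $|E(\sigma)-m|\le h$, all $\Delta_i\ge0$, and $\sigma_i=+1$ whenever $\Delta_i=0$.

**Lemma 3.** *Let $\sigma$ be a regular bottom. The low configurations not far from $\sigma$ are exactly the $\sigma^S$ with $E(\sigma)+\sum_{i\in S}\Delta_i\le m+h$, and this sum is their energy. None of them except $\sigma$ is a bottom.*

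*Proof.* Let $|S|\le L+1$, and split $S$ into the components $T$ of its graph. An $S$-relevant clause meets at most one component. Hence each $T$ is connected, and

$$E(\sigma^S)-E(\sigma)=\sum_T\big[E(\sigma^T)-E(\sigma)\big].$$

Singletons contribute $\Delta_i\ge0$. If some component is larger, then (11) and condition 2 show that $E(\sigma^S)$ and $E(\sigma)+\sum_{i\in S}\Delta_i$ both exceed $m+h$. Otherwise these two numbers are equal.

By condition 1, it follows that no set of size $L+1$ has $E(\sigma)+\sum_{i\in S}\Delta_i\le m+h$. The same then holds for larger sets. Together with condition 1, this proves the first assertion.

If such a $\sigma^S$ is low and $i\in S$, flipping $i$ back changes the energy by $-\Delta_i\le0$. When $\Delta_i=0$, spin $i$ of $\sigma^S$ equals $-1$. So $\sigma^S$ is not a bottom. ∎

### 2.4. The average number of valleys

Let $J=\lfloor2h\rfloor$. The *type* of a bottom is $x=(\nu,k_0,\dots,k_J)$, where $\nu$ is its energy and $k_j=\#\{i:\Delta_i=j\}$. Let $\Xi_x$ be the number of bottoms of type $x$. In the decorated DREM the numbers of valleys of these types are independent Poisson variables, with means

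$$M_x=e^{\beta_c(\nu-m)}\;2^{-k_0}\;e^{-\sum_{j<0}n_j}\prod_{j=0}^Je^{-n_j}\frac{n_j^{k_j}}{k_j!},\qquad|\nu-m|\le h .$$

**Lemma 4.** $\sum_x|\langle\Xi_x\rangle-M_x|\le N^{-1/3+o(1)}$.

*Proof.* The law of $(E(\sigma),\Delta_1,\dots,\Delta_N)$ does not depend on $\sigma$. On summing over $\sigma$, the sign condition in the definition of a bottom therefore gives exactly the factor $2^{-k_0}$. By (8), it is enough to show the following: given $E(\sigma)=\nu$, the family $(k_j)_{-\infty<j\le J}$ is within $N^{-1/3+o(1)}$ in total variation of independent Poisson variables with means $n_j$.

Write $\Delta_i=b_i-a_i$. Here $a_i$ counts the violated clauses containing $i$, and $b_i$ counts the clauses violated by $\sigma^{\{i\}}$ but not by $\sigma$. The $b_i$ are independent of each other and of the violated clauses. They are Poisson with mean

$$\alpha N\big(1-(1-1/N)^K\big)=\alpha K-O(K^2/N).$$

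Add independent Poisson variables to obtain $\tilde b_i\ge b_i$ with mean $\alpha K$.

Read the variables of the violated clauses, in blocks of $K$, from the first $\nu K$ terms of an i.i.d. uniform sequence. Let $R$ be an independent Poisson variable with mean $\epsilon_cKN$, and let $\tilde a_i$ count the occurrences of $i$ among the first $R$ terms. The differences $\tilde\Delta_i=\tilde b_i-\tilde a_i$ are independent copies of $\xi_1-\xi_2$.

Outside an event of probability $O(1/N)$, both $R$ and $\nu K$ lie between $R_\pm=\lfloor\epsilon_cKN\pm N^{2/3}\rfloor$. Then $\Delta_i$ and $\tilde\Delta_i$ are both at least $b_i-a_i^+$, where $a_i^+$ counts the occurrences of $i$ among the first $R_+$ terms. They can differ only if $i$ occurs between $R_-$ and $R_+$, or occurs twice in one block, or $\tilde b_i\ne b_i$. Given $a_i^+$ and $b_i$, this has probability at most $C(1+a_i^+)^2N^{-1/3}$. Moreover

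$$\big\langle(1+a_i^+)^2\,\mathbf 1_{b_i-a_i^+\le J}\big\rangle\le e^{sJ}\big\langle(1+a_i^+)^2e^{s(a_i^+-b_i)}\big\rangle\le CK^2e^{sJ-\kappa K}\le N^{-1+o(1)}.$$

Summing over $i$, the counts $(k_j)_{j\le J}$ for $\Delta$ and for $\tilde\Delta$ agree except with probability $N^{-1/3+o(1)}$.

Finally, $p=\mathrm{Pro}(\tilde\Delta_i\le J)\le N^{-1+o(1)}$. By Le Cam's inequality, the counts for $\tilde\Delta$ are within $Np^2$ of independent Poisson variables. ∎

### 2.5. The valleys form a Poisson process

We use Stein's method for Poisson processes [12, Chapter 10]. The solution of the Stein equation for an indicator function has first differences bounded by 1. Hence the total variation distance between $\Xi$ and independent Poisson variables with the same means is at most

$$\sup_{|g_x|\le1}\Big|\sum_x\Big(\big\langle\Xi_x\,g_x(\Xi-\delta_x)\big\rangle-\langle\Xi_x\rangle\big\langle g_x(\Xi)\big\rangle\Big)\Big|.\tag{12}$$

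Let $A_\sigma$ be the set of possible clauses that are violated by $\sigma$ or by one of its $N$ neighbours. Whether $\sigma$ is a bottom, and its type, depend only on the clauses in $A_\sigma$. Obtain $\Pi'$ from $\Pi$ by resampling these clauses independently, and let $\Xi'$ be the corresponding counts. Then $\Pi'$ has the law of $\Pi$, and the status of $\sigma$ in $\Pi'$ is independent of $\Pi$. So (12) is at most

$$2\sum_{\sigma,x}\mathrm{Pro}\big(\sigma\text{ is a bottom of type }x\text{ in }\Pi',\ \ \Xi'-\delta_x\ne\Xi\big).$$

A discrepancy can arise in three ways.

*A configuration not far from $\sigma$, possibly $\sigma$ itself, is low in $\Pi$.* By independence and (8), this contributes at most $Ce^{2\beta_ch-2\eta^2N}$.

*Another configuration not far from $\sigma$ is a bottom in $\Pi'$.* By Lemmas 3 and 2, this contributes at most $N^{-1/2+o(1)}$.

*The status or type of some far $\sigma'$ differs between $\Pi$ and $\Pi'$.* Then $B=A_\sigma\cap A_{\sigma'}$ contains a clause of $\Pi$ or $\Pi'$. A clause of $B$ is violated by two configurations within distance 1 of $\sigma$ and $\sigma'$. These can be specified by at most two positions in the clause, and every other literal must be false for both. So

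$$\varpi(B)\le\alpha2^KN(K+1)^2\big(\tfrac14+\eta\big)^{K-2}\le CK^2N\big(\tfrac12+2\eta\big)^K\le N^{-c}.$$

In addition, $\sigma$ violates at most $m+h$ clauses of $\Pi'$ outside $B$. Likewise $\sigma'$ violates at most $m+h$ clauses outside $B$, and these are the same in $\Pi$ and $\Pi'$. Each of these two events has probability at most $e^{\varpi(B)}\mathrm{Pro}(E\le m+h)$. They concern disjoint sets of clauses outside $B$, so they are independent of each other and of the content of $B$. Summing over $\sigma$ and $\sigma'$ gives at most $Ce^{2\beta_ch}N^{-c}$.

With Lemma 4, we can therefore couple $\Xi$ to the valley counts of the decorated DREM with error probability $N^{-c}$.

Except with probability $Ce^{-\beta_ch}$, neither model has an energy below $m-h$ and all low configurations are regular. Being within distance $L$ is then an equivalence relation on low configurations. Each class contains a bottom: among its elements of least energy, take one with the most $+$ spins. Lemma 3 now gives the required bijection.

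It remains to treat $K>2\kappa^{-1}\log N$, for which $\omega\le1/N$. By Lemma 1 with $L=1$, the mean number of pairs of distinct low configurations that are not far is at most $N^{-1/2+o(1)}$. Repeat the argument of this subsection, counting every $\sigma$ with $|E(\sigma)-m|\le h$. Take its energy as its type, and let $A_\sigma$ consist only of the clauses it violates. Then $\varpi(B)\le\alpha\omega$, and (8) replaces Lemma 4. On the other side, (10) gives $\zeta+\sum_{j\le J}n_j\le N^{-1+o(1)}$. So with probability $1-N^{-1+o(1)}$, no valley of the decorated DREM in this energy range has a gap $j\le J$. This completes the proof of Theorem 3. ∎

## 3. From the spectrum to the free energy and the overlaps

### 3.1. A lower bound on the partition function

To average $\log Z$ we must control the samples on which the coupling fails. The idea of adding constraints one at a time is borrowed from work on the perceptron [13].

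**Lemma 5.** *There are constants $C_1$ and $K_1$ such that, for all $K\ge K_1$ and $H=C_1(\omega+\log^2N)$,*

$$\mathrm{Pro}\big(Z<e^{-\beta(N\epsilon_c+H)}\big)\le e^{-cH}.$$

*Proof.* Give the clauses independent uniform arrival times in $[0,1]$, with filtration $\mathcal F_t$. With $f$ as in Lemma 1, put

$$f_t(\sigma)=\langle f(E(\sigma))\mid\mathcal F_t\rangle,\qquad U_t=\sum_\sigma f_t(\sigma),\qquad V_t=\sum_{\sigma,\sigma'\text{ not far}}f_t(\sigma)f_t(\sigma').$$

Write $y=\beta_cH$. We choose $C_1$ large, and then $K_1$ so large that $H/N$ is small. By (7) and Lemma 1 with $L=0$,

$$U_0\ge cN^{-1/2}e^{y-CH^2/N}\ge e^{0.9y},\qquad\langle V_1\rangle\le e^{1.1y}.$$

Each $f(E(\sigma))$ decreases when clauses are added, so Harris's inequality gives $V_t\le\langle V_1\mid\mathcal F_t\rangle$. By Doob's inequality, $\sup_tV_t\le e^{1.3y}$ except with probability $e^{-0.2y}$.

Let $\tau$ be the first time at which $U_t<e^{0.8y}$ or $V_t>e^{1.3y}$. A clause arriving at time $t$ multiplies $U$ by a factor $1-D\in[e^{-\beta},1]$. Here $D$ is at most the $f_{t-}$-weighted fraction of configurations that violate the clause. Before $\tau$ we therefore have

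$$\int D^2\,d\varpi\le\alpha N\Big[\big(\tfrac12+\eta\big)^K+\frac{V_{t-}}{U_{t-}^2}\Big]\le\alpha(\omega+1).$$

Since $U$ is a martingale, it grows at rate $U\int D\,d\varpi$ between jumps. So the drift of $1/U$ before $\tau$ is

$$\frac1U\int\frac{D^2}{1-D}\,d\varpi\le\frac{\alpha e^\beta(\omega+1)}U .$$

It follows that $\langle1/U_{\tau\wedge1}\rangle\le e^{\alpha e^\beta(\omega+1)-0.9y}$. For $C_1$ large, Markov's inequality gives $\mathrm{Pro}(U_{\tau\wedge1}\le e^{0.8y})\le e^{-0.05y}$.

Outside these two exceptional events $U_1\ge1$. Since $Z\ge e^{-\beta(N\epsilon_c+H)}U_1$, the lemma follows. ∎

### 3.2. Proof of Theorem 1

Stars will denote quantities of the decorated DREM, with $Y_k^*$ the probability that $k$ copies lie in one valley. A valley has weight $e^{-\beta\nu}Q$, where $Q=\prod_j(1+e^{-\beta j})^{k_j}$. The first identity in (10) gives

$$e^{-\zeta}\langle Q^{\mu_q}\rangle=e^{\Theta_q},\qquad e^{-\zeta}\Big\langle\prod_j(1+e^{-\beta_cj})^{k_j}\Big\rangle=1 .\tag{13}$$

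The valley weights form a Poisson process, so

$$\log\langle e^{-tZ^*}\rangle=e^{-\beta_cm-\zeta}\sum_\nu e^{\beta_c\nu}\big\langle\exp(-te^{-\beta\nu}Q)-1\big\rangle .$$

As in [3], Poisson summation gives

$$\sum_\nu e^{\beta_c\nu}\big(\exp(-te^{-\beta\nu})-1\big)=\frac1\beta\sum_q\Gamma(-\mu_q)\,t^{\mu_q}.\tag{14}$$

The coefficients decay exponentially in $|q|$. Replacing $t$ by $tQ$ and averaging, we find $\log\langle e^{-tZ^*}\rangle=\phi(t)$.

Frullani's integral now shows that $\langle\log Z^*\rangle$ is the integral in (3). If $X$ runs over the valley weights, the Mecke formula gives $\langle\sum X^ke^{-tZ^*}\rangle=(-1)^k\phi^{(k)}e^{\phi}$. Integrating against $t^{k-1}/\Gamma(k)$ shows that $\langle Y_k^*\rangle$ is the main term of (4).

We now compare the two models, with $h$ as in Theorem 3. By the second identity in (13), the mean number of states of energy $\nu$ is $e^{\beta_c(\nu-m)}$. With (8), this shows that in both models the energies above $m+h$ contribute on average at most $Ce^{-\beta m-(\beta-\beta_c)h}$ to the partition function. On the other hand,

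$$\mathrm{Pro}\big(\text{no valley has }\nu\le m+\zeta/\beta_c+y\big)\le\exp(-e^{\beta_c(y-1)}),\tag{15}$$

and $\zeta=o(h)$. So outside an event of probability $e^{-ch}$, the coupling succeeds and the low energies carry all but a fraction $e^{-ch}$ of both partition functions. Then

$$|\log Z-\log Z^*|\le Ce^{-ch},\qquad|Y_k-Y_k^*|\le Cke^{-ch}.$$

This proves (4).

For (3), split the sum over energies at $m-y$. In both models this gives

$$\mathrm{Pro}\big(Z>e^{-\beta(m-y)}\big)\le Ce^{-\beta_cy}.\tag{16}$$

The lower tail of $Z^*$ is bounded by (15). That of $Z$ is bounded by Lemma 5, where now $H=O(\log^2N)$. On the exceptional event of that lemma we use $\log Z\ge-\beta E(\sigma)$ for one fixed $\sigma$. Thus $\log Z+\beta m$ and $\log Z^*+\beta m$ have $L^2$ norms $O(\log^2N)$. By the Cauchy–Schwarz inequality,

$$\langle|\log Z-\log Z^*|\rangle\le Ce^{-ch}\log^2N,$$

which tends to 0 because $\log\log N=o(h)$. ∎

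## 4. Long versus short clauses

In this section we prove Theorem 2. Write

$$-\phi(t)=e^{\Theta_0-\beta_cm}\,t^\mu\,w(t),\qquad w(t)=-\frac1\beta\sum_qe^{\Theta_q-\Theta_0}\,\Gamma(-\mu_q)\,t^{2i\pi q/\beta}.$$

By (13), $|e^{\Theta_q-\Theta_0}|\le1$. The left side of (14) lies between $-Ct^\mu$ and $-ct^\mu$, so $c\le w\le C$.

If each factor $e^{\Theta_q-\Theta_0}$ converges, then $w$ converges uniformly together with each of its derivatives in $\log t$. The change of variable $u=e^{\Theta_0-\beta_cm}t^\mu$ then shows that $w$ may be replaced by its limit in (3) and (4), with an error $o(1)$ uniform in $m$.

### 4.1. Few cheap spins: parts (a) and (b)

Define $F$ and $\chi$ by $F(x)=-\phi(e^x)=e^{\chi(x)-\beta_cm}$. Then $0<\chi'\le1$ and $\chi(x+\beta)=\chi(x)+\beta_c$. So $\hat\mu=\chi'\circ\chi^{-1}$ has period $\beta_c$. An integration by parts gives

$$\langle Y_2^*\rangle=\int(F'-F'')e^{-F}dx=1-\int F'^2e^{-F}dx=1-\int\hat\mu(y+\beta_cm)\,e^{2y-e^y}\,dy .$$

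This has period 1 in $m$. Up to sign, its nonconstant Fourier coefficients are those of $\hat\mu$ multiplied by $\Gamma(2+2i\pi q/\beta_c)$, which never vanishes. It is therefore constant only if $\chi'$ is constant, that is, only if $w$ is constant. Its mean over a period is

$$1-\frac1{\beta_c}\int_0^\beta\chi'^2\,dx=1-\mu-\frac1{\beta_c}\int_0^\beta(\chi'-\mu)^2\,dx .$$

By (6) and (10), $|\Theta_q|\le C(1+|q|)\lambda$. If $K-K_c$ is bounded below, then $\lambda$ is bounded, and every subsequential limit of $w$ has a nonzero first harmonic. This proves (b).

If $K-K_c\to+\infty$, then $\lambda\to0$ and every $\Theta_q\to0$. The numbers $m=N\epsilon_c+(2\beta_c)^{-1}\log N+\text{const}$ have every point of the circle as a limit point modulo 1. For rational $\epsilon_c$, this is seen along multiples of the denominator. For irrational $\epsilon_c$, it follows because $\log N$ is nearly constant on arbitrarily long stretches. So $\langle Y_2\rangle$ has no limit.

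Finally, the mean number of states of energy $\nu$ with a nonempty set of two-level systems is $(1-e^{-\zeta})e^{\beta_c(\nu-m)}$, and $\zeta\to0$. By the argument for (16), their total weight is $o(e^{-\beta m})$ in probability. With (15) this gives $Y_k-Z(k\beta)/Z^k\to0$ in probability, which completes (a).

### 4.2. Many cheap spins: part (c)

The quantity $\mathrm{Re}(\Theta_0-\Theta_q)$ is a sum of nonnegative terms, one for each gap. The term for $j\ge1$ is

$$n_j\,(1+e^{-\beta j})^\mu\Big[1-\cos\Big(\frac{2\pi q}\beta\log(1+e^{-\beta j})\Big)\Big].$$

Given $q\ne0$, choose $j$ so large that the angle has modulus less than $2\pi$. The bracket is then positive, and (10) gives, for large $N$,

$$|e^{\Theta_q-\Theta_0}|\le e^{-c_q\lambda}\qquad\text{with }c_q>0 .\tag{17}$$

If $\lambda\to\infty$, then $w$ tends to the constant $-\Gamma(-\mu)/\beta=\Gamma(1-\mu)/\beta_c$. For $\phi=-at^\mu$, the main term of (4) is (1), and that of (3) is $\mu^{-1}\log a+(1-\mu^{-1})\Gamma'(1)$. This proves (c).

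### 4.3. Short clauses: part (d)

It is enough to show that the largest Gibbs weight tends to 0 in probability. For bounded $K$ this is immediate, because the number of variables that occur in no clause diverges. We may therefore assume that $K$ exceeds a large constant.

Now $\omega\ge N^\delta$, so $H\le2C_1\omega$ in Lemma 5. Let $j=\lfloor\sqrt K\rfloor$, and let $X(\sigma)$ be the number of spins with $\Delta_i\le j$.

Condition on $E(\sigma)=\nu\ge N\epsilon_c$, and write $\Delta_i=b_i-a_i$ as in Lemma 4. The binomial variable $a_i$ increases stochastically with $\nu$. For $\nu=\lceil N\epsilon_c\rceil$, the probabilities of values $O(K)$ of $(b_i,a_i)$ are within a factor $1+o(1)$ of those of $(\xi_1,\xi_2)$. Summing (9) over $|l-K\sqrt{\alpha\epsilon_c}|\le\sqrt K$ shows that the conditional mean of $X$ is at least

$$\bar X=c\,\omega\,e^{sj}/\sqrt K .$$

The indicators of $\{\Delta_i\le j\}$ are negatively associated, since they are increasing functions of disjoint groups of balls-in-bins variables and of the independent variables $-b_i$. Chernoff's bound therefore applies [14], and gives

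$$\mathrm{Pro}(X\le\bar X/2\mid E=\nu)\le e^{-\bar X/8}.$$

By (8) and Lemma 5, with probability tending to 1 all energies are at least $N\epsilon_c$ and $Z\ge e^{-\beta(N\epsilon_c+H)}$. A configuration of Gibbs weight at least $N^{-\delta/2}$ then has $E\le N\epsilon_c+2H$. Comparing it with its neighbours, it also has $X\le N^{\delta/2}e^{\beta j}\le\bar X/2$.

By (7), the mean number of configurations with $N\epsilon_c\le E\le N\epsilon_c+2H$ and $X\le\bar X/2$ is at most $e^{2\beta_cH-\bar X/8}$. For $K$ large enough this is at most $e^{-\omega}$, which tends to 0. ∎

## 5. Block sizes in the replica approach

Differentiating (5) term by term puts (4) in the form proposed in [3]:

$$\langle Y_k\rangle=\sum_qW_q\,\frac{\Gamma(k-\mu_q)}{\Gamma(k)\,\Gamma(1-\mu_q)}+o(1),\qquad W_q=\frac{e^{\Theta_q-\beta_cm}}\beta\,\Gamma(1-\mu_q)\int_0^\infty t^{\mu_q-1}e^{\phi(t)}\,dt .$$

The bound $w\ge c$ gives $|W_q|\le C\,|\Gamma(1-\mu_q)\,e^{\Theta_q-\Theta_0}|$, so the series converges absolutely. Also $\sum_qW_q=-\int_0^\infty\phi'e^\phi\,dt=1$.

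Under the hypothesis of Theorem 1, K-SAT thus has the same complex block sizes $\mu_q$ as the DREM. The correlations between energies change only their weights. By (17), the weight of each non-real block size decays at least exponentially in $\lambda$, and when $\lambda\to\infty$ only Parisi's real block size remains.

## 6. Conclusion

The oscillations found in [3] do not require independent energies. They occur in unsatisfiable K-SAT, at every fixed temperature of the frozen phase, as soon as $K-K_c\to+\infty$. As $K$ decreases through $K_c$, they are damped by the internal entropy of the valleys. The energies remain integers, but the free energies of the valleys do not. The role of entropy fluctuations in discrete models was discussed in [15], and formula (6) gives their exact effect here.

Two questions remain open. We have not treated the negative moments of $Z$, which [3] also computes for the DREM. And when $\lambda$ is of order $\log N$ or larger, we have not determined the valley overlaps $Y_k$. For fixed $K$, Theorem 2(d) rules out the DREM formula for single configurations. Theorem 2(c) suggests that valley overlaps do not oscillate there either, but it does not prove this.

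## References

[1] M. Mézard, G. Parisi, M. A. Virasoro, *Spin Glass Theory and Beyond*, World Scientific (1987).

[2] B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981).

[3] B. Derrida, P. Mottishaw, The discrete random energy model and one step replica symmetry breaking, arXiv:2202.12584.

[4] B. Derrida, P. Mottishaw, Generalizations of Parisi's replica symmetry breaking and overlaps in random energy models, arXiv:2408.15125.

[5] A. Frieze, N. Wormald, Random k-SAT: a tight threshold for moderately growing k, Combinatorica 25 (2005).

[6] A. Coja-Oghlan, A. Frieze, Random k-SAT: the limiting probability for satisfiability for moderately growing k, Electron. J. Combin. 15 (2008).

[7] D. Achlioptas, A. Naor, Y. Peres, On the maximum satisfiability of random formulas, J. ACM 54 (2007).

[8] G. Ben Arous, V. Gayrard, A. Kuptsov, A new REM conjecture, arXiv:math/0612373.

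[9] F. Concetti, S. Franchini, REM universality and Poisson-Dirichlet Gibbs weights for linear random energy, arXiv:2606.07757.

[10] A. Sah, M. Sawhney, Distribution of the threshold for the symmetric perceptron, arXiv:2301.10701.

[11] T. Mora, L. Zdeborová, Random subcubes as a toy model for constraint satisfaction problems, J. Stat. Phys. 131 (2008).

[12] A. D. Barbour, L. Holst, S. Janson, *Poisson Approximation*, Oxford University Press (1992).

[13] W. Perkins, C. Xu, Frozen 1-RSB structure of the symmetric Ising perceptron, arXiv:2102.05163.

[14] D. Dubhashi, D. Ranjan, Balls and bins: a study in negative dependence, Random Structures Algorithms 13 (1998).

[15] M. Sasaki, O. C. Martin, Discreteness and entropic fluctuations in GREM-like systems, arXiv:cond-mat/0204413.
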